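# When Is Gaussian Gromov–Wasserstein Alignment Deterministic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic optimal transport sends a nondegenerate Gaussian measure on a Hilbert space to every target by a map. We show that inner product Gromov–Wasserstein (IGW) alignment need not, even when the target is also a nondegenerate Gaussian. We characterize the Gaussian sources for which every optimal coupling with every target of finite second moment is deterministic. The criterion is the divergence of an explicit series in the mean and the covariance eigenvalues $\lambda_n$, and it holds for every mean if and only if $\sum_n\sqrt{\lambda_{n+1}/\lambda_n}=\infty$. It follows from a bound on the randomness of optimal couplings that is sharp, up to universal constants, for each Gaussian source of finite or infinite rank. We also characterize the Gaussian targets for which a map can fail to exist. Finally, for Gaussians of finite rank with arbitrary means, we prove that IGW barycenters are Gaussian and do not increase the rank, and that every optimal multimarginal coupling is induced by affine maps.

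## 1 Introduction

Optimal transport (OT) and Gromov–Wasserstein (GW) alignment compare probability distributions by optimizing over couplings. Applications usually call for a map, which assigns one target point to each source point. For quadratic OT, Brenier's theorem [6] provides such a map. Its extension to separable Hilbert spaces covers every nondegenerate Gaussian source [2, Theorem 6.2.10].

Dandapanthula et al. [9] recently reduced inner product GW (IGW) alignment between Gaussians on a Hilbert space to an optimization over contractions. They showed that the optimum is attained at an isometry or a co-isometry. For nondegenerate Gaussians on $\mathbb R^d$, this is an orthogonal matrix and gives an affine map. In infinite dimensions an isometry need not be onto, and in that case part of the target is independent of the source.

One might expect this never to be forced when the source has infinite rank. Indeed, for centered Gaussians, matching eigenvectors in order gives an optimal map. We ask: *which Gaussian measures are aligned with every target by a map?* The answer depends on the mean, and it is not all of them.

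### 1.1 Contributions

We first associate with a Gaussian $\mu$ an explicit number $D(\mu)\in[0,\infty]$, which equals the covariance rank when $\mu$ is centered. The largest share of a target's variance that an optimal coupling leaves undetermined in one direction, measured by squared mean absolute deviation, is $1/(1+D(\mu))$ up to universal constants (Theorem 3.2). The upper bound allows arbitrary targets, and Gaussian targets attain the lower bound. This gives a necessary and sufficient condition for a Brenier-type theorem (Corollary 3.3). It also shows that the isometries in [9] cannot be replaced by unitaries, even for injective covariances. We then determine which Gaussian targets can obstruct a map (Theorem 3.6). A Brownian bridge from $1$ to $1$ is one of them.

Next, we treat uncentered Gaussians of finite rank. We construct a 1-Lipschitz retraction of IGW space onto the Gaussians of rank at most $d$ (Theorem 4.1). It implies that barycenters of such Gaussians are again Gaussians of rank at most $d$ (Theorem 4.3), and that all optimal multimarginal couplings are affine (Theorem 4.5).

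### 1.2 Related Work

**Maps for IGW alignment.** Vayer [15, Theorem 4.2.3] obtained optimal maps in Euclidean spaces under a rank assumption on an optimal coupling. Dumont et al. [11, Theorem 3.2] removed that assumption for compactly supported measures, when the source has a density and dimension at least that of the target. GW maps between elliptical marginals are studied in [18]. We know of no earlier criterion for IGW maps from an infinite-dimensional source to arbitrary targets, and of no earlier counterexample between nondegenerate Gaussians. For quadratic OT, Yun and Zemel [16] study maps between possibly degenerate Gaussians on Hilbert spaces.

**IGW between Gaussians.** Delon et al. [10] solved the centered Euclidean case. We use the variational formula of [9] for general means. Chen and Xia [8] proved that orthogonal optimization problems of this form are NP-hard, so our arguments avoid solving it. Our perturbation along a spare direction is modeled on the second-order argument for Burer–Monteiro factorizations in [5] and [9, Theorem 4.5].

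**Barycenters and multimarginal problems.** For quadratic OT, the basic structure theorems are due to Gangbo and Święch [12] and Agueh and Carlier [1]. Beier et al. [4] related GW barycenters to multimarginal GW. For *centered* Gaussians, IGW barycenters and multimarginal couplings have closed forms [3, 9, 13], obtained by matching all covariance spectra simultaneously. We allow arbitrary means and describe every minimizer.

### 1.3 Notation

Let $\mathcal H$ be a real separable Hilbert space of infinite dimension, and let $\mathcal P_2(\mathcal H)$ be its probability measures with finite second moment. Linear isometric embeddings do not change IGW, so we regard measures on other separable Hilbert spaces, including $\mathbb R^d$, as measures on $\mathcal H$. We write $(x\otimes y)z=\langle y,z\rangle x$.

For $\mu\in\mathcal P_2(\mathcal H)$ with mean $m_\mu$ and covariance $\Sigma_\mu$, set
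$$M_\mu=\Sigma_\mu+m_\mu\otimes m_\mu,\qquad a_\mu=\Sigma_\mu^{1/2}m_\mu,\qquad \mathcal H_\mu=\overline{\operatorname{range}}\,\Sigma_\mu .$$
The *rank* of $\mu$ is $\dim\mathcal H_\mu$, and $\mu$ is *nondegenerate* if $\mathcal H_\mu=\mathcal H$. The positive eigenvalues of $\Sigma_\mu$ are $\lambda_1\ge\lambda_2\ge\cdots$, indexed by a finite or infinite set $\mathcal I$. We fix orthonormal eigenvectors $e_n$, with signs chosen so that $m_n:=\langle m_\mu,e_n\rangle\ge0$. All statements hold for every such choice.

A coupling $(X,Y)\sim\pi$ is *deterministic* if $Y$ is almost surely a measurable function of $X$. Finally, $c_0=(\mathbb E|G|)^2=0.636\ldots$, where $G$ is standard normal.

## 2 Background

**IGW alignment.** The cost of a coupling $\pi$ of $\mu,\nu\in\mathcal P_2(\mathcal H)$ is
$$\operatorname{cost}(\pi)=\mathbb E\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big)^2=\|M_\mu\|_{\rm HS}^2+\|M_\nu\|_{\rm HS}^2-2\|\mathbb E[X\otimes Y]\|_{\rm HS}^2,\tag{1}$$
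where $(X,Y)$ and $(X',Y')$ are independent with law $\pi$. Its minimum is $\operatorname{IGW}(\mu,\nu)^2$, and is attained by weak compactness and lower semicontinuity. IGW is a pseudometric [17, Proposition 3.1].

**Correlation operators.** For $X\sim\mu$, the variables $Z_n=\langle X-m_\mu,e_n\rangle/\sqrt{\lambda_n}$ are orthonormal. Hence $Z_X(v)=\sum_n\langle v,e_n\rangle Z_n$ defines an isometry from $\mathcal H_\mu$ into $L^2$. The *correlation operator* of a coupling is the contraction $C:\mathcal H_\mu\to\mathcal H_\nu$ given by $\langle Cv,w\rangle=\mathbb E[Z_X(v)Z_Y(w)]$; see [7]. Expanding (1), as in [9, Theorem 3.1], gives
$$\operatorname{cost}(\pi)=\|\Sigma_\mu\|_{\rm HS}^2+\|\Sigma_\nu\|_{\rm HS}^2+2\|a_\mu\|^2+2\|a_\nu\|^2+(\|m_\mu\|^2-\|m_\nu\|^2)^2-2F(C),\tag{2}$$
where
$$F(C)=\operatorname{tr}(\Sigma_\nu C\Sigma_\mu C^*)+2\langle Ca_\mu,a_\nu\rangle .$$
If both marginals are Gaussian, every contraction arises from a jointly Gaussian coupling. A coupling is then optimal exactly when its correlation operator maximizes $F$.

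The variable $Z_Y(w)-Z_X(C^*w)$ is uncorrelated with $X$ and has variance $\|w\|^2-\|C^*w\|^2$. This gives two facts.

- **(F1)** If $CC^*=I$, the coupling is deterministic. If also $\mu$ is Gaussian, it is jointly Gaussian. Symmetrically, it is jointly Gaussian if $C^*C=I$ and $\nu$ is Gaussian.
- **(F2)** A jointly Gaussian coupling is deterministic only if $CC^*=I$.

## 3 IGW Maps From Gaussian Measures

This section treats the bimarginal problem, first for a fixed source and then for a fixed target. All proofs are deferred to Appendix A.

### 3.1 A Sharp Criterion on the Source

We measure the randomness of a coupling by its *defect*
$$\delta(\pi)=\sup_{\|h\|=1}\Big(\mathbb E\big|\langle h,\,Y-\mathbb E[Y\mid X]\rangle\big|\Big)^2 .$$
The defect vanishes exactly for deterministic couplings. For jointly Gaussian couplings it equals $c_0\|\operatorname{Cov}(Y\mid X)\|_{\rm op}$.

**Definition 3.1** (Alignment dimension). For distinct $n,j\in\mathcal I$ with $m_n>0$, let
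$$k_{nj}=\frac{2\sqrt{\lambda_n\lambda_j}}{\lambda_n+\lambda_j}\cdot\frac{m_j}{m_n},\qquad \kappa_n=\sum_{j\ne n}k_{nj}.$$
Set $\kappa_n=\infty$ if $m_n=0$. The *alignment dimension* of a Gaussian $\mu$ is
$$D(\mu)=\sum_{n\in\mathcal I}\min\{1,\kappa_n\}.$$

**Theorem 3.2** (Defect of optimal couplings). *Let $\mu$ be Gaussian.*

*(i) For every $\nu\in\mathcal P_2(\mathcal H)$, every optimal coupling $\pi$ of $\mu$ and $\nu$ satisfies*
$$\delta(\pi)\le 175\,\frac{\operatorname{tr}\Sigma_\nu}{1+D(\mu)}.$$

*(ii) If $D(\mu)<\infty$, there is a Gaussian $\nu$ for which every optimal coupling satisfies*
$$\delta(\pi)\ge\frac1{16}\,\frac{\operatorname{tr}\Sigma_\nu}{1+D(\mu)}>0,$$
*and every maximizer of $F$ is an isometry that is not onto. This $\nu$ has rank $d+1$ if $\mu$ has finite rank $d$, and is nondegenerate if $\mu$ has infinite rank.*

For (i), we turn the randomness left in $Y$ into a spare Gaussian coordinate, independent of $X$ but correlated with $Y$. Optimality prevents any gain from reflecting this coordinate into the source. This forces the correlations between $Y$ and the $Z_n$ to be large, while Bessel's inequality bounds their squared sum. For (ii), we build the target from the vectors $(\Sigma_\mu+\lambda_nI)^{-1}a_\mu$, so that $F$ splits into terms with a common maximizer.

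When $\mu$ has infinite rank, finiteness of $D(\mu)$ depends only on consecutive indices. Define
$$\theta_n=\sqrt{\frac{\lambda_{n+1}}{\lambda_n}}\left(\frac{m_{n+1}}{m_n}+\frac{m_n}{m_{n+1}}\right),$$
with $\theta_n=\infty$ if $m_nm_{n+1}=0$.

**Corollary 3.3** (Brenier-type theorem for IGW). *For a Gaussian $\mu$ of infinite rank, the following are equivalent.*

*(a) For every $\nu\in\mathcal P_2(\mathcal H)$, every optimal coupling is deterministic.*

*(b) For every nondegenerate Gaussian $\nu$, some optimal coupling is deterministic.*

*(c) $\sum_n\min\{1,\theta_n\}=\infty$.*

*For a fixed covariance, these conditions hold for every mean if and only if $\sum_n\sqrt{\lambda_{n+1}/\lambda_n}=\infty$. They always hold when the mean lies in the Cameron–Martin space $\operatorname{range}\Sigma_\mu^{1/2}$.*

**Remark 3.4** (Unitaries do not suffice). Suppose $\mu$ is nondegenerate and (c) fails. Theorem 3.2(ii) then gives two nondegenerate Gaussians on the same space for which no unitary operator attains the maximum in [9, Theorem 3.1]. Exchanging the two measures shows that proper co-isometries are needed as well.

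**Example 3.5** (A threshold in the eigenvalue decay). Polynomial and geometric spectra satisfy (c) for every mean. For $\lambda_n=(n!)^{-s}$ with $s>0$ and $m_n=1/n$, we have $\theta_n\asymp n^{-s/2}$. Optimal maps to all targets therefore exist exactly when $s\le2$.

The effect is also visible in finite dimensions. Fix $s>2$ and keep only the first $d$ coordinates. Truncation does not increase any $\kappa_n$, so $D$ stays bounded as $d\to\infty$. Hence, for every $d$, there is a Gaussian on $\mathbb R^{d+1}$ for which optimal alignment leaves a fixed fraction of the total variance unexplained in one direction. For a centered source of rank $d$, this fraction is $O(1/d)$.

### 3.2 A Sharp Criterion on the Target

For a Gaussian $\nu$, project $m_\nu$ onto each eigenspace of $\Sigma_\nu$ with positive eigenvalue. Let $\mathcal K_\nu\subseteq\mathcal H_\nu$ be the closed span of these projections.

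**Theorem 3.6** (Obstructing targets). *Let $\nu$ be Gaussian.*

*(i) If $\mathcal K_\nu$ is finite-dimensional or equals $\mathcal H_\nu$, then every optimal coupling from a Gaussian of infinite rank to $\nu$ is deterministic.*

*(ii) Otherwise, there is a nondegenerate Gaussian $\mu$ such that, under every optimal coupling, the projection of $Y$ onto $\mathcal H_\nu\ominus\mathcal K_\nu$ is independent of $X$.*

**Example 3.7** (Brownian bridges). The Brownian bridge covariance on $L^2[0,1]$ has simple eigenvalues, with eigenfunctions $\sqrt2\sin(n\pi s)$. For the bridge from $0$ to $0$ we have $\mathcal K_\nu=\{0\}$, and for the bridge from $0$ to $1$ we have $\mathcal K_\nu=L^2[0,1]$. Part (i) applies to both.

For the bridge from $1$ to $1$, the mean has nonzero coefficients exactly for odd $n$, so $\mathcal K_\nu$ consists of the functions symmetric about $1/2$. There is thus a nondegenerate Gaussian source whose optimal alignment leaves the whole process $Y(s)-Y(1-s)$ independent of $X$.

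## 4 Barycenters and Multimarginal Problems Between Uncentered Gaussians

We now show that nonzero means do not obstruct affine solutions when the ranks are finite, whatever the number of marginals.

### 4.1 A Retraction Onto Low-Rank Gaussians

Fix $d\ge1$ and $\mu\in\mathcal P_2(\mathcal H)$, and put $\lambda_n=m_n=0$ for $n\notin\mathcal I$. Define a Gaussian on $\mathbb R^{d+1}$ by
$$R_d\mu=\mathcal N\big((m_1,\dots,m_{d-1},\hat m_d,\hat m_{d+1}),\ \operatorname{diag}(\lambda_1,\dots,\lambda_d,0)\big),\qquad \hat m_d=\Big(\sum_{n\ge d}\frac{\lambda_n}{\lambda_d}m_n^2\Big)^{1/2}.$$
Here $\hat m_d=0$ if $\lambda_d=0$, and $\hat m_{d+1}\ge0$ is chosen so that the mean has norm $\|m_\mu\|$. The operation preserves $\|a_\mu\|$. If $\mu$ is Gaussian of rank at most $d$, then $R_d\mu$ is an isometric copy of $\mu$.

**Theorem 4.1** (Retraction inequality). *For all $\mu,\nu\in\mathcal P_2(\mathcal H)$ and $d\ge1$,*
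$$\operatorname{IGW}(\mu,\nu)^2\ge\operatorname{IGW}(R_d\mu,R_d\nu)^2+\sum_{n>d}\big(\lambda_n(\Sigma_\mu)-\lambda_n(\Sigma_\nu)\big)^2 .$$

**Remark 4.2** (A hierarchy of lower bounds). For $d=1$, formula (2) evaluates the right side as
$$\sum_{n\ge1}\big(\lambda_n(\Sigma_\mu)-\lambda_n(\Sigma_\nu)\big)^2+2(\|a_\mu\|-\|a_\nu\|)^2+(\|m_\mu\|^2-\|m_\nu\|^2)^2 .$$
This is the analytic lower bound of [9, Theorem 3.5]. Since $R_dR_{d+1}=R_d$, the bounds are nondecreasing in $d$. They are exact for Gaussians once $d$ reaches both ranks.

### 4.2 IGW Barycenters

Let $\rho$ be a Borel probability measure on $\mathcal P_2(\mathcal H)$, equipped with the 2-Wasserstein topology, and assume $\int\|M_\nu\|_{\rm HS}^2\,d\rho(\nu)<\infty$. A *barycenter* is a minimizer over $\mathcal P_2(\mathcal H)$ of
$$\Phi(\mu)=\int\operatorname{IGW}(\mu,\nu)^2\,d\rho(\nu).$$

**Theorem 4.3** (Barycenters of uncentered Gaussians). *Suppose $\rho$-almost every $\nu$ is Gaussian, and the essential supremum of the rank is $d$, where $1\le d<\infty$. Then a barycenter exists, and every barycenter is Gaussian of rank at most $d$.*

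**Example 4.4** (Univariate inputs). On Gaussians of rank at most one, (2) shows that IGW is the Euclidean distance between the vectors $(\lambda_1,\sqrt2\|a_\mu\|,\|m_\mu\|^2)$. A barycenter $\bar\mu$ of the measures $\mathcal N(x_i,\sigma_i^2)$ with weights $\rho_i>0$ therefore satisfies
$$\lambda_1=\sum_i\rho_i\sigma_i^2,\qquad\|a_{\bar\mu}\|=\sum_i\rho_i\sigma_i|x_i|,\qquad\|m_{\bar\mu}\|^2=\sum_i\rho_ix_i^2 .$$
By Cauchy–Schwarz, these values are feasible, and the supporting line misses the origin unless the pairs $(\sigma_i,|x_i|)$ are proportional. The extra coordinate in $R_d$ is thus needed.

### 4.3 Multimarginal IGW

Given weights $\rho_1,\dots,\rho_p>0$ with sum one, the multimarginal problem minimizes
$$\sum_{i<j}\rho_i\rho_j\,\mathbb E\big(\langle X_i,X_i'\rangle-\langle X_j,X_j'\rangle\big)^2\tag{3}$$
over couplings $(X_1,\dots,X_p)$ of $\mu_1,\dots,\mu_p$. Primes denote an independent copy.

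**Theorem 4.5** (Multimarginal IGW between uncentered Gaussians). *Let $\mu_1,\dots,\mu_p$ be Gaussians of rank at most $d$, where $1\le d<\infty$ is the rank of $\mu_1$. Under every minimizer of (3), each $X_i$ is an affine function of $X_1$. In particular, every minimizer is Gaussian of rank $d$.*

## 5 Conclusion

The alignment dimension determines, up to universal constants, how random an optimal IGW coupling from a Gaussian source can be. A nonzero mean can make this dimension finite even for an injective covariance, and optimal maps then fail to exist for some Gaussian targets. In finite rank, barycenters and multimarginal couplings keep the Gaussian and affine structure of the centered case. We have not optimized the constants in Theorem 3.2. Our reflection argument uses Gaussian rotation invariance, and a corresponding criterion for non-Gaussian sources is left open.

## A Proofs of Main Results

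For the source $\mu$, write $A=\Sigma_\mu|_{\mathcal H_\mu}$, $a=a_\mu$, $a_n=\sqrt{\lambda_n}\,m_n$ and $r_n=m_n/\sqrt{\lambda_n}$. For $m_n>0$,
$$k_{nj}=\frac{2\lambda_n}{\lambda_n+\lambda_j}\,\frac{a_j}{a_n}=\frac{2\lambda_j}{\lambda_n+\lambda_j}\,\frac{r_j}{r_n}.$$
Consequently,
$$\frac{a_j}{a_n}\le k_{nj}\le\frac{2a_j}{a_n}\quad(j>n),\qquad\qquad\frac{r_j}{r_n}\le k_{nj}\le\frac{2r_j}{r_n}\quad(j<n).\tag{4}$$

### A.1 Three Lemmas

**Lemma A.1** (A spare coordinate). *Let $(X,Y)$ be a coupling and $h$ a unit vector. On an enlarged probability space there is a standard normal $Z_0$, independent of $X$, such that*
$$\|\mathbb E[Z_0Y]\|^2\ge\frac{c_0}4\Big(\mathbb E\big|\langle h,Y-\mathbb E[Y\mid X]\rangle\big|\Big)^2 .$$

*Proof.* Let $V=\langle h,Y\rangle$. Given $X$, draw $V'$ from the conditional law of $V$, independently of $Y$. Let $G$ be standard normal and independent of everything else. Set $Z_0=|G|\operatorname{sign}(V-V')$ if $V\ne V'$, and $Z_0=G$ otherwise.

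The pair $(V,V')$ is exchangeable given $X$, so $Z_0$ is standard normal given $X$. Exchangeability and Jensen's inequality give
$$\mathbb E[Z_0V]=\tfrac12\sqrt{c_0}\;\mathbb E|V-V'|\ge\tfrac12\sqrt{c_0}\;\mathbb E\big|V-\mathbb E[V\mid X]\big|.\qquad\square$$

**Lemma A.2** (Reflection inequality). *Let $(X,Y)$ be an optimal coupling of a Gaussian $\mu$ and $\nu\in\mathcal P_2(\mathcal H)$, and let $Z_0$ be standard normal and independent of $X$. Put $y_n=\mathbb E[Z_nY]$ for $n\in\mathcal I\cup\{0\}$. For $v\in\mathcal H_\mu$, put*
$$Kv=\sum_{n\in\mathcal I}\langle v,e_n\rangle y_n,\qquad Sv=KAv+\langle a,v\rangle m_\nu .$$
*Then $\|y_0\|^2+\sum_{n\in\mathcal I}\|y_n\|^2\le\operatorname{tr}\Sigma_\nu$, and for all $v\in\mathcal H_\mu$,*
$$\langle Sv,y_0\rangle=0,\qquad\langle Sv,Kv\rangle\ge\|y_0\|^2\langle v,Av\rangle.\tag{5}$$

*Proof.* Bessel's inequality gives $\sum_n\langle y_n,h\rangle^2\le\langle h,\Sigma_\nu h\rangle$. Summing over an orthonormal basis proves the first claim. In particular, $K$ is Hilbert–Schmidt, so it suffices to prove (5) when $v$ has finitely many nonzero coordinates.

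Let $E$ consist of these indices and $0$. In this proof, view $A$, $a$ and $v$ in coordinates on $\mathbb R^E$, with $\lambda_0=a_0=v_0=0$. Set $B_{nj}=\langle y_n,y_j\rangle$ and $b_n=\langle y_n,m_\nu\rangle$.

Given an orthogonal matrix $U$ on $\mathbb R^E$, replace $Z_n$ by $\sum_{j\in E}U_{jn}Z_j$ for $n\in E$ in the expansion $X=m_\mu+\sum_n\sqrt{\lambda_n}Z_ne_n$. The $Z_n$, including $Z_0$, are independent standard normals. The resulting vector $X^U$ therefore has law $\mu$, and
$$\|\mathbb E[X^U\otimes Y]\|_{\rm HS}^2=\text{const}+\operatorname{tr}(AU^\top BU)+2\langle Ua,b\rangle .$$
By (1), this is largest at $U=I$. Taking $U=I-2uu^\top/\|u\|^2$ yields
$$\|u\|^2\big(\langle Au,Bu\rangle+\langle a,u\rangle\langle b,u\rangle\big)\ge\langle u,Au\rangle\langle u,Bu\rangle .$$
Choose $u_0=1$ and $u_n=tv_n$ for $n\ne0$. The inequality becomes
$$(1+t^2\|v\|^2)\big(t\langle Sv,y_0\rangle+t^2\langle Sv,Kv\rangle\big)\ge t^2\langle v,Av\rangle\,\|y_0+tKv\|^2 .$$
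It holds for both signs of $t$, so the linear term vanishes. Dividing by $t^2$ and letting $t\to0$ completes the proof. $\square$

Call $J\subseteq\mathcal I$ *separated* if $m_n>0$ on $J$ and $k_{nj}\le1/5$ for all distinct $n,j\in J$. For any $j\in\mathcal I$, let $j^-$ and $j^+$ be the nearest elements of $J$ strictly below and above $j$. Put $s_j=\sum_{n\in J\setminus\{j\}}k_{nj}$, so that
$$\sum_{n\in J}\kappa_n=\sum_{j\in\mathcal I}s_j.\tag{6}$$

**Lemma A.3** (Separated sets). *If $J$ is separated, then $\sum_{n\in J}1/r_n<\infty$, and $s_j\le\frac52(k_{j^-j}+k_{j^+j})$ for every $j\in\mathcal I$. Terms with a missing neighbor are omitted.*

*Proof.* For $n<n'$ in $J$, (4) gives $a_{n'}\le a_n/5$ and $r_{n'}\ge5r_n$. The latter proves the first claim. Summing geometric series and using (4) again,
$$\sum_{n\in J,\,n<j}k_{nj}\le\frac52\,\frac{a_j}{a_{j^-}}\le\frac52k_{j^-j},\qquad\sum_{n\in J,\,n>j}k_{nj}\le\frac52\,\frac{r_j}{r_{j^+}}\le\frac52k_{j^+j}.\qquad\square$$

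### A.2 Proof of Theorem 3.2(i)

Fix a unit vector $h$ with $\eta:=\mathbb E|\langle h,Y-\mathbb E[Y\mid X]\rangle|>0$. If there is none, the claim is trivial. Take $Z_0$ from Lemma A.1 and set $\beta_n=\|y_n\|^2/\|y_0\|^2$. Lemmas A.1 and A.2 give
$$1+\sum_{n\in\mathcal I}\beta_n\le\frac{4\operatorname{tr}\Sigma_\nu}{c_0\eta^2}.$$
Since $110/c_0<175$, it suffices to prove $D(\mu)\le27.5\sum_n\beta_n$.

If $m_n=0$, then (5) with $v=e_n$ gives $\beta_n\ge1$. If $n\ne j$ and $m_n,m_j>0$, take $v=e_n/a_n-e_j/a_j$, which is orthogonal to $a$. Then (5) and Cauchy–Schwarz give
$$\frac{1-\beta_n}{m_n^2}+\frac{1-\beta_j}{m_j^2}\le\frac{\lambda_n+\lambda_j}{a_na_j}\sqrt{\beta_n\beta_j}.$$
Multiplying by $2a_na_j/(\lambda_n+\lambda_j)$, we obtain
$$(1-\beta_n)k_{nj}+(1-\beta_j)k_{jn}\le\beta_n+\beta_j.\tag{7}$$

Let $J=\{n:\beta_n\le1/11\}$, so that $m_n>0$ on $J$. For distinct $n,j\in J$, (7) yields
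$$k_{nj}+k_{jn}\le1.1(\beta_n+\beta_j)\le\tfrac15 .$$
Thus $J$ is separated. Applying Lemma A.3 and summing over consecutive pairs in $J$ gives
$$\sum_{j\in J}s_j\le5.5\sum_{j\in J}\beta_j .$$

Now let $n\in J$ and $j\notin J$. We claim that $k_{nj}\le3.3\beta_j$. This is trivial if $m_j=0$. Otherwise, (7) gives
$$\tfrac{10}{11}k_{nj}\le2\beta_j+(\beta_j-1)k_{jn}.$$
If $\beta_j\le1$ or $k_{jn}\le1$, the right side is at most $3\beta_j$. In the remaining case, the inequality $k_{nj}k_{jn}\le1$ gives $k_{nj}<1<\beta_j$. This proves the claim.

Lemma A.3 now gives $s_j\le16.5\beta_j$ for $j\notin J$. Also $|\mathcal I\setminus J|\le11\sum_{j\notin J}\beta_j$. By (6),
$$D(\mu)\le|\mathcal I\setminus J|+\sum_js_j\le27.5\sum_j\beta_j.\qquad\square$$

### A.3 Proof of Theorem 3.2(ii)

**Construction.** The set $J=\{n:\kappa_n\le1/5\}$ is separated, and Lemma A.3 gives $s_j\le1$ for all $j$. It may be empty, in which case all sums over $J$ below are zero. For $n\in J$, define
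$$w_n=\frac2{r_n}(A+\lambda_nI)^{-1}a=e_n+\sum_{j\ne n}k_{nj}e_j,\qquad t_n=\frac{1-s_n}{1+\kappa_n}.$$
For $v=\sum_jv_je_j$, Cauchy–Schwarz gives $\langle w_n,v\rangle^2\le(1+\kappa_n)\big(v_n^2+\sum_{j\ne n}k_{nj}v_j^2\big)$. Hence
$$\sum_{n\in J}t_n\langle w_n,v\rangle^2\le\sum_{n\in J}(1-s_n)v_n^2+\sum_{j\in\mathcal I}s_jv_j^2\le\|v\|^2.\tag{8}$$
Set $\varepsilon_n=r_n^{-1}/\big(2\sum_{j\in J}r_j^{-1}\big)$ and $c_n=(1-\varepsilon_n)t_n\in[0,1]$. On $\mathcal H_\mu$, define
$$N=\sum_{n\in J}c_n\,w_n\otimes w_n,\qquad B=I-N,\qquad b=\sum_{n\in J}\frac{2c_n}{r_n}\,w_n .$$
The first series converges strongly by (8). The last converges absolutely, because $\|w_n\|\le6/5$ and $\sum_J1/r_n<\infty$.

**These data define a Gaussian.** By (8),
$$\langle v,Bv\rangle\ge\sum_{n\in J}\varepsilon_nc_n\langle w_n,v\rangle^2.\tag{9}$$
Thus $B\succeq0$. If $Bv=0$, then (9) gives $Nv=0$, so $v=0$. Hence $B$ is injective.

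Every diagonal entry of $B$ is at most $1$. For $n\in J$, it is at most $1-c_n\le\varepsilon_n+s_n+\kappa_n$. Using (6),
$$\operatorname{tr}B\le|\mathcal I\setminus J|+2\sum_{n\in J}\kappa_n+\tfrac12\le5D(\mu)+\tfrac12 .$$
Next, Cauchy–Schwarz and (9) give
$$\langle b,v\rangle^2\le\Big(4\sum_{n\in J}\frac1{\varepsilon_nr_n^2}\Big)\|B^{1/2}v\|^2 .$$
The constant is finite by Lemma A.3. The Riesz representation theorem therefore gives $m'\in\mathcal H_\mu$ with $b=B^{1/2}m'$.

Adjoin a unit vector $e_0$ and let $\nu=\mathcal N(m',\,B\oplus\frac12)$ on $\mathcal H_\mu\oplus\mathbb Re_0$. This measure has injective covariance on that space, $a_\nu=b$, and $\operatorname{tr}\Sigma_\nu\le1+5D(\mu)$. If $\mu$ has infinite rank, we identify the space unitarily with $\mathcal H$, so that $\nu$ is nondegenerate.

**Optimal couplings.** For a contraction $C$, put $\zeta_n=C^*w_n$. Since $\Sigma_\nu=I-N-\frac12e_0\otimes e_0$,
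$$F(C)=\operatorname{tr}(CAC^*)-\tfrac12\|A^{1/2}C^*e_0\|^2+\sum_{n\in J}c_n\Big[\frac4{r_n}\langle a,\zeta_n\rangle-\langle\zeta_n,A\zeta_n\rangle\Big].\tag{10}$$
The series converges absolutely, since $\sum_J1/r_n<\infty$ and $\operatorname{tr}(NCAC^*)\le\operatorname{tr}A$.

Write $A_n=A+\lambda_nI$. Because $2a/r_n=A_nw_n$, the bracket equals
$$\langle w_n,A_nw_n\rangle-\langle\zeta_n-w_n,A_n(\zeta_n-w_n)\rangle+\lambda_n\|\zeta_n\|^2 .$$
As $\|\zeta_n\|\le\|w_n\|$, it is largest at $\zeta_n=w_n$. The inclusion $\mathcal H_\mu\to\mathcal H_\mu\oplus\mathbb Re_0$ thus maximizes every term of (10) at once, and any maximizer of $F$ must do the same. Since $A$ is injective, the first two terms force $C^*C=I$ and $C^*e_0=0$.

By (F1), every optimal coupling is jointly Gaussian. The variable $\langle Y,e_0\rangle\sim\mathcal N(0,\frac12)$ is uncorrelated with $X$, hence independent of it. Therefore
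$$\delta(\pi)\ge\frac{c_0}2\ge\frac{c_0}{10}\,\frac{\operatorname{tr}\Sigma_\nu}{1+D(\mu)}\ge\frac1{16}\,\frac{\operatorname{tr}\Sigma_\nu}{1+D(\mu)}.\qquad\square$$

### A.4 Proof of Corollary 3.3

By Theorem 3.2 and the existence of optimal couplings, (a) and (b) are each equivalent to $D(\mu)=\infty$. When $m_n,m_{n+1}>0$, we have $\theta_n=a_{n+1}/a_n+r_n/r_{n+1}$, so (4) gives
$$\theta_n\le k_{n,n+1}+k_{n+1,n}\le2\theta_n .$$
If $D(\mu)<\infty$, then eventually $\kappa_n<1$ and $\theta_n\le\kappa_n+\kappa_{n+1}$. Hence (c) fails.

Conversely, suppose (c) fails, and choose $n_0$ with $\theta_n\le1/10$ for all $n\ge n_0$. By (4), the set $\{n\ge n_0\}$ is separated. Lemma A.3 and (6) give
$$\sum_{n\ge n_0}\kappa_n\le\frac52\sum_{j<n_0}k_{n_0j}+5\sum_{n\ge n_0}\theta_n<\infty ,$$
so $D(\mu)<\infty$.

For the last two claims, note that $\theta_n\ge2\sqrt{\lambda_{n+1}/\lambda_n}$ for every mean, while $m_n=1/n$ gives $\theta_n\le\frac52\sqrt{\lambda_{n+1}/\lambda_n}$. Finally, failure of (c) implies $r_n/r_{n+1}\to0$, and hence $r_n\to\infty$. A Cameron–Martin mean instead has $\sum_nr_n^2<\infty$. $\square$

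### A.5 Proof of Theorem 3.6

**(i)** Suppose a Gaussian $\mu$ of infinite rank has an optimal coupling with $\nu$ that is not deterministic. We show that $\mathcal K_\nu$ is proper and infinite-dimensional.

By (F1) and (F2), we may replace the coupling by the jointly Gaussian one with the same correlation operator. Then $Y-\mathbb E[Y\mid X]$ is independent of $X$ and has a nonzero covariance $\Gamma$. With $K$ as in Lemma A.2, we have $\Sigma_\nu=KK^*+\Gamma$. Condition (c) fails, so $r_n\to\infty$ by Section A.4.

Let $h$ be any unit eigenvector of $\Gamma$ with eigenvalue $\tau>0$. Apply Lemma A.2 with $Z_0=\langle h,Y-\mathbb E[Y\mid X]\rangle/\sqrt\tau$, for which $y_0=\sqrt\tau\,h$. The identity in (5) with $v=e_n$ reads
$$\langle y_n,h\rangle=-r_n\langle m_\nu,h\rangle .$$
The left side is bounded in $n$, so $\langle m_\nu,h\rangle=0$ and $K^*h=0$. Thus $h$ is an eigenvector of $\Sigma_\nu$ with eigenvalue $\tau$ and is orthogonal to $m_\nu$. It follows that $\mathcal K_\nu\ne\mathcal H_\nu$.

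Since $h$ was arbitrary, $K^*\Gamma=0$, and so $K^*\Sigma_\nu=(K^*K)K^*$. Suppose $\mathcal K_\nu$ were finite-dimensional. Then $K^*m_\nu$ would be a finite sum of eigenvectors of $K^*K$. Their orthogonal complement in $\mathcal H_\mu$ is infinite-dimensional and invariant under the compact operator $K^*K$. It therefore contains an eigenvector $v$ with eigenvalue $\beta<\tau$. For this vector,
$$\langle Sv,Kv\rangle=\beta\langle v,Av\rangle<\tau\langle v,Av\rangle,$$
contradicting (5).

**(ii)** Write $B=\Sigma_\nu|_{\mathcal H_\nu}$ and $b=a_\nu$. The space $\mathcal K_\nu$ has an orthonormal basis of eigenvectors $f_l$ of $B$, with distinct eigenvalues $\beta_l\to0$. Moreover, $b=\sum_lb_lf_l$ with every $b_l\ne0$. Fix a compact interval $\Lambda\subset(\|B\|_{\rm op},\infty)$ of positive length, and define
$$g_t=(tI-B)^{-1}b,\qquad\Psi:\mathcal K_\nu\to L^2(\Lambda),\qquad(\Psi v)(t)=\langle g_t,v\rangle=\sum_l\frac{b_l\langle v,f_l\rangle}{t-\beta_l}.$$

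The operator $\Psi$ is Hilbert–Schmidt. It is injective, because the series is meromorphic on $\mathbb C\setminus\{0\}$ and its residues determine $v$. Its adjoint is also injective. Indeed, if $\Psi^*\phi=0$, then $z\mapsto\int_\Lambda\phi(t)(t-z)^{-1}dt$ is analytic near $0$ and vanishes at every $\beta_l$. Hence $\int_\Lambda\phi(t)t^{-k}dt=0$ for all $k\ge1$, and $\phi=0$ by Stone–Weierstrass.

Thus $\mu=\mathcal N(\mathbf 1,\Psi\Psi^*)$ is nondegenerate on $L^2(\Lambda)\cong\mathcal H$. The unitary factor in the polar decomposition of $\Psi$ identifies $L^2(\Lambda)$ with $\mathcal K_\nu$. Under this identification,
$$\Sigma_\mu=\Psi^*\Psi=\int_\Lambda g_t\otimes g_t\,dt,\qquad a_\mu=\Psi^*\mathbf 1=\int_\Lambda g_t\,dt .$$
For a contraction $C:\mathcal K_\nu\to\mathcal H_\nu$, use $b=(tI-B)g_t$ to write
$$F(C)=\int_\Lambda\Big[t\|Cg_t\|^2-\big\langle Cg_t-g_t,(tI-B)(Cg_t-g_t)\big\rangle+\langle g_t,b\rangle\Big]dt .$$
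Since $tI-B\succ0$, the maximizers are exactly the contractions with $Cg_t=g_t$ for all $t\in\Lambda$. The $g_t$ span a dense subspace of $\mathcal K_\nu$, so the inclusion is the only maximizer.

By (F1), every optimal coupling is jointly Gaussian. For $w\in\mathcal H_\nu\ominus\mathcal K_\nu$ we have $C^*w=0$, so these variables $Z_Y(w)$ are jointly independent of $X$. $\square$

### A.6 Proof of Theorem 4.1

Work in the eigenbases of $\Sigma_\mu$ and $\Sigma_\nu$, padding with zeros. Write $\alpha,\beta$ for the two spectra, and $a,b\in\ell^2$ for $a_\mu,a_\nu$. Let $\hat a,\hat b\in\mathbb R^d$ and $\hat F$ be the corresponding vectors and objective for $R_d\mu,R_d\nu$. Thus
$$\hat a=\Big(a_1,\dots,a_{d-1},\big(\textstyle\sum_{n\ge d}a_n^2\big)^{1/2}\Big),$$
and similarly for $\hat b$. Let $C$ be the correlation operator of any coupling, viewed as a contraction on $\ell^2$.

For nonnegative, nonincreasing, summable sequences $\xi$ and $\eta$, we have the von Neumann inequality
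$$\sum_{n,j}\xi_n\eta_jC_{jn}^2\le\sum_n\xi_n\eta_n.\tag{11}$$
It follows by summation by parts from $\sum_{n\le k,\,j\le l}C_{jn}^2\le\min\{k,l\}$.

Split $\alpha_n=\alpha'_n+\min\{\alpha_n,\alpha_d\}$, where $\alpha'_n=(\alpha_n-\alpha_d)_+$, and split $\beta$ in the same way. Applying (11) to the three products other than $\alpha'\beta'$ gives
$$F(C)\le\sum_{n,j<d}\alpha'_n\beta'_jC_{jn}^2+2\langle Ca,b\rangle+\sum_n(\alpha_n\beta_n-\alpha'_n\beta'_n).\tag{12}$$

Choose isometries $P,Q:\mathbb R^d\to\ell^2$ that fix the first $d-1$ basis vectors and satisfy $P\hat a=a$ and $Q\hat b=b$. The first two terms on the right of (12) equal $f(Q^*CP)$, where
$$f(O)=\sum_{n,j<d}\alpha'_n\beta'_jO_{jn}^2+2\langle O\hat a,\hat b\rangle .$$
This function is convex, and every contraction on $\mathbb R^d$ is a convex combination of orthogonal matrices. Hence $f(Q^*CP)\le f(O)$ for some orthogonal $O$.

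The matrix $(O_{jn}^2)$ is doubly stochastic, and for $n\le d$ we have $\alpha_n=\alpha'_n+\alpha_d$ and $\beta_n=\beta'_n+\beta_d$. Therefore
$$\hat F(O)=f(O)+\sum_{n\le d}(\alpha_n\beta_n-\alpha'_n\beta'_n).$$
Here $O$ may be compressed to the covariance ranges without changing $\hat F$. Combining this with (12) gives $F(C)\le\max\hat F+\sum_{n>d}\alpha_n\beta_n$. Since $R_d$ preserves $\|a_\mu\|$ and $\|m_\mu\|$, substitution in (2) proves the theorem. $\square$

### A.7 Proof of Theorem 4.3

By (1), $\Phi$ is finite. Theorem 4.1 gives
$$\Phi(\mu)\ge\Phi(R_d\mu)+\sum_{n>d}\lambda_n(\Sigma_\mu)^2 .$$
Hence every barycenter has rank at most $d$, and the infimum may be taken over Gaussians on $\mathbb R^{d+1}$. On that family, $\Phi$ is continuous in the mean and covariance by the triangle inequality. It is also coercive, because $\operatorname{IGW}(\mu,\nu)\ge\|M_\mu\|_{\rm HS}-\|M_\nu\|_{\rm HS}$. A barycenter therefore exists.

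Next, we show that every optimal coupling from a Gaussian of rank $d$ to a measure of rank at most $d$ is deterministic. Otherwise, Lemma A.1 provides $Z_0$ with $y_0\ne0$. The $d+1$ vectors $y_0,\dots,y_d$ lie in the covariance range of the target, so $Kv=sy_0$ for some $v\ne0$ and $s\in\mathbb R$. Then (5) gives the contradiction
$$0=s\langle Sv,y_0\rangle=\langle Sv,Kv\rangle\ge\|y_0\|^2\langle v,Av\rangle>0 .$$

Now let $\bar\mu$ be a barycenter, and let $\gamma$ be the Gaussian with the same mean and covariance. By (2), $\operatorname{IGW}(\nu,\bar\mu)\ge\operatorname{IGW}(\nu,\gamma)$ for every Gaussian $\nu$. Minimality forces equality for $\rho$-almost every $\nu$. Choose such a $\nu$ of rank $d$, and let $C$ be the correlation operator of an optimal coupling from $\nu$ to $\bar\mu$.

The jointly Gaussian coupling from $\nu$ to $\gamma$ with the same $C$ is optimal, hence deterministic by the preceding argument. Fact (F2) gives $CC^*=I$. Fact (F1), applied to the original coupling, shows that $\bar\mu$ is Gaussian. $\square$

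### A.8 Proof of Theorem 4.5

We follow the correspondence between the two problems in [4]. Let $\rho=\sum_i\rho_i\delta_{\mu_i}$. For real $x_i$,
$$\sum_{i<j}\rho_i\rho_j(x_i-x_j)^2=\min_{x\in\mathbb R}\sum_i\rho_i(x_i-x)^2,\tag{13}$$
and the minimum is attained at $x=\sum_i\rho_ix_i$. Given any $\mu$, glue optimal couplings of $\mu$ with the $\mu_i$ along $\mu$ [14, Lemma 7.6]. By (13), the minimum of (3) is at most $\Phi(\mu)$.

Now take a minimizer of (3), and set $\bar X=(\sqrt{\rho_1}X_1,\dots,\sqrt{\rho_p}X_p)\in\mathcal H^p\cong\mathcal H$. Then $\langle\bar X,\bar X'\rangle=\sum_i\rho_i\langle X_i,X_i'\rangle$. By (13), the value of (3) is at least $\Phi(\operatorname{law}\bar X)$. Hence the law of $\bar X$ is a barycenter, and it has rank at most $d$ by Theorem 4.3.

The variables $\langle X_i-m_{\mu_i},h\rangle$, over all $i$ and $h$, therefore span a subspace of $L^2$ of dimension at most $d$. Those with $i=1$ already span a subspace of dimension $d$. Thus every $X_i$ is an affine function of $X_1$. $\square$
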